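\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\PP{\mathcal{P}}

\begin{document}

\title{Sharp Parameter Counts for Polynomial Representation by\\ Deep Neural Networks with ${\rm ReLU}^k$ Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the first two asymptotic terms of the number of parameters that a deep ReLU$^k$ network needs in order to represent polynomials exactly. Fix $k\geq2$ and the dimension $d$, and let $N=\binom{n+d}{d}$. We construct a sparse architecture with $\lceil\log_kn\rceil$ hidden layers, $(2+o(1))\sqrt N$ neurons and $N+(2+o(1))\sqrt N$ parameters that represents every polynomial of degree at most $n$ on the unit ball. For polynomials bounded by one, all parameters are bounded independently of $n$. Conversely, almost every such polynomial requires $\lceil\log_kn\rceil$ hidden layers, $2\sqrt N-d-1$ neurons and $N+2\sqrt N-d-1$ nonzero parameters, whatever the architecture. For $n=k^L$, this replaces the count $2(2L+d)(k^L+1)^d$ of He, Mao and Xu by the optimal one at the same depth. We also show that, for these degrees, the leading term $N$ remains correct when the dimension grows.
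\end{abstract}

\section{Introduction}
Deep neural networks are now a standard tool in vision, speech and language processing \cite{lecun}, and they are increasingly used to solve differential equations \cite{eyu}. A basic task of their theory is to relate the size of a network to the functions it can express \cite{dhp}. Polynomials have a special place in this task, because many approximation results are proved by building a polynomial inside a network. With the ReLU activation this can be done only approximately \cite{yarotsky}. With the activation ReLU$^k$, $k\geq2$, it can be done exactly, and one may ask for the precise cost. This paper answers that question.

The exact expressivity of rectified networks has been studied from several directions. ReLU networks compute precisely the continuous piecewise linear functions \cite{arora}, and the least depth for piecewise polynomials, when several powers of ReLU may be mixed, was recently found in \cite{huxu}. Representations of polynomials by a single higher power go back to Mhaskar \cite{mhaskar}. Let $\PP_n$ be the space of real polynomials of total degree at most $n$ in $d$ variables, and let $N=\binom{n+d}{d}$ be its dimension. Li, Tang and Yu \cite{lty1,lty2} represented $\PP_n$ with logarithmic depth and $\mathcal O(N)$ nonzero parameters; see also \cite{osz}. He, Mao and Xu \cite[Theorem 1]{hmx} represented $P=\sum a_\alpha x^\alpha$ of degree $n=k^L$ with exactly $L$ hidden layers, each of width $2(n+1)^d$, and with $2(2L+d)(n+1)^d$ parameters. Their hidden parameters are bounded by any prescribed $B>0$, and their output parameters by
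\begin{equation}\label{eqn:oldM}
B^{-k\frac{k^L-1}{k-1}}\left(\frac n2+1\right)^{2(d+1)+n}\sum_\alpha|a_\alpha|.
\end{equation}

Related questions arise in algebra. Kileel, Trager and Bruna \cite{ktb} studied networks with the activation $t^k$. They bounded the dimension of the set of outputs, and they used the Waring theorem of Fr\"oberg, Ottaviani and Shapiro \cite{fos} to find widths for which this set has full dimension. Later work on these dimensions and widths includes \cite{frwy,mm,dr}. In this approach one passes from a set of full dimension to all polynomials by subtracting two networks, as in \cite{bt}, and this doubles the size. In algebraic complexity, the baby-step giant-step method of Paterson and Stockmeyer \cite{ps} and its multivariate version \cite{lovett} evaluate a polynomial with roughly $\sqrt N$ nonscalar multiplications. A neural network version of that method appears in \cite{kratsios}. It is also classical that nonlinear preprocessing of the coefficients can save a constant factor in the number of operations \cite{pan}.

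To our knowledge, these results determine the number of parameters only up to a constant factor. We show that, for fixed $d$ and $k$, the least number of parameters of an architecture representing $\PP_n$ on the unit ball is
\begin{equation}\label{eqn:main}
N+2\sqrt N+\mathcal O\big(\sqrt N\,n^{-1/6}\log^2n\big).
\end{equation}
Neither of the two main terms depends on $k$. For comparison, the count in \cite{hmx} is asymptotic to $4\,d!\,N\log_kn$. One architecture attains \eqref{eqn:main}, the least possible depth, and the asymptotically least possible number $(2+o(1))\sqrt N$ of neurons. It also replaces the factor $(n/2+1)^{2(d+1)+n}$ in \eqref{eqn:oldM} by $C^n$.

The lower bound is a short dimension count: scaling makes one parameter per neuron redundant, and $N$ weights cannot be placed between fewer than about $2\sqrt N$ neurons. The main work is to show that essentially nothing else need be lost. We build a very sparse network with output zero, arranged in baby steps and giant steps, and perturb exactly $N$ of its weights. The network is designed so that, for all but a few neurons, every incoming weight is among these $N$ and only one outgoing weight is not.

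The notation is fixed in the remainder of this section. Section~\ref{sec:upper} contains the construction, a bound that is uniform in the dimension, and a consequence for approximation. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:conclusions} concludes the paper.

\begin{definition}[ReLU$^k$ networks]
Let $k\geq2$ and $\sigma_k(t)=\max\{0,t\}^k$, applied to vectors componentwise. A network of depth $L$ is a function
$$x\mapsto c\cdot h_L(x),\qquad h_0(x)=x\in\RR^d,\qquad h_t(x)=\sigma_k(A_th_{t-1}(x)+b_t),\quad t=1,\dots,L.$$
The components of $h_1,\dots,h_L$ are its neurons, and the arguments of $\sigma_k$ are their preactivations. The entries of $A_t$ and $b_t$ are the hidden parameters, and the entries of $c$ are the output parameters. We call the entries of $A_t$ and $c$ weights, and those of $b_t$ biases.
\end{definition}

\begin{definition}[Sparse architectures]
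An architecture consists of a depth, the widths of the layers, and a set of positions in $(A_1,b_1,\dots,A_L,b_L,c)$ outside which all entries vanish. Its number of parameters is the number of these positions. It represents $\PP_n$ if every $P\in\PP_n$ agrees on the closed unit ball $\BB^d$ with a network of this architecture.

It represents $\PP_n$ with constant $C$ if, for every $P\in\PP_n$ and every $B>0$, this network can be chosen with hidden parameters bounded by $B$ and output parameters bounded by
\begin{equation}\label{eqn:newM}
M=C^nB^{-k\frac{k^L-1}{k-1}}\|P\|_{L^\infty(\BB^d)}.
\end{equation}
\end{definition}

All parameters are counted, including those that do not depend on $P$. Throughout, $n\geq2$, $\NN=\{0,1,\dots\}$, $[t]=\{0,\dots,t-1\}$ and $|\alpha|=\alpha_1+\dots+\alpha_d$. Unless stated otherwise, $C$ and the constants in $\mathcal O$, $\lesssim$ and $\asymp$ depend only on $d$ and $k$.

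\section{Representing Polynomials with Few Parameters}\label{sec:upper}
In this section $L=\lceil\log_kn\rceil$. We first describe some elementary operations, and then give a criterion under which the perturbations of a fixed network produce all of $\PP_n$. The main theorem follows by constructing an economical network that meets the criterion.

We use the variables $y_j=x_j+2$, which lie in $[1,3]$ on $\BB^d$. Let $\|P\|_1$ be the sum of the moduli of the coefficients of $P$ in these variables. This norm is submultiplicative, and
\begin{equation}\label{eqn:norms}
3^{-n}\|P\|_{L^\infty(\BB^d)}\leq\|P\|_1\leq C^n\|P\|_{L^\infty(\BB^d)},\qquad P\in\PP_n.
\end{equation}
For the second inequality, expand $P$ in the Chebyshev products $\prod_jT_{\alpha_j}(\sqrt d\,x_j)$, $|\alpha|\leq n$, of the cube inscribed in $\BB^d$. The coefficients are at most $2^d\|P\|_{L^\infty(\BB^d)}$, and the three-term recurrence gives $\|T_l(\sqrt d\,x_j)\|_1\leq(6\sqrt d+1)^l$. From now on, monomials are monomials in $y$.

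\begin{definition}[Skeletons and signals]
A skeleton is a network of depth $L$ without biases whose layer $0$ consists of the functions $1,y_1,\dots,y_d$, and in which
\begin{enumerate}
\item[(a)] every preactivation is at least $1$ on $\BB^d$;
\item[(b)] the incoming weights of every neuron have $\ell^1$ norm at most $2k$.
\end{enumerate}
A signal in layer $t$ is a linear combination of at most $2^k$ entries of that layer, with coefficients of $\ell^1$ norm at most $2$, which is at least $1$ on $\BB^d$.
\end{definition}

A skeleton becomes an ordinary network in $x$ once each neuron of the first layer is given a bias. The \emph{cost} of a part of a skeleton is its number of parameters, these biases included. The cost also bounds the number of neurons in that part. By (a), a neuron in layer $t$ is the $k$-th power of its preactivation, and hence a polynomial of degree at most $k^t$. Each neuron is a signal, and any nonempty sum of at most $k$ signals is an admissible preactivation. We always include a chain of neurons equal to $1$, at cost $L$.

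We shall use the polarization identity
\begin{equation}\label{eqn:polar}
z_1\cdots z_l=\frac1{l!}\sum_{\emptyset\neq I\subseteq\{1,\dots,l\}}(-1)^{l-|I|}\Big(\sum_{j\in I}z_j\Big)^l,
\end{equation}
whose coefficients have $\ell^1$ norm $(2^l-1)/l!\leq2$.

\begin{lemma}\label{lem:signals}
The following signals can be added to a skeleton.
\begin{enumerate}
\item[(a)] The product of at most $k$ signals of layer $t<L$, as a signal in layer $t+1$, at a cost depending only on $k$. Likewise the average of $l$ signals, at cost $\mathcal O(l)$.
\item[(b)] Any monomial of degree at most $k^t$, as a signal in layer $t\leq L$, at cost $\mathcal O(L)$.
\item[(c)] The product $y^\beta z$, as a signal in layer $L$, at cost $\mathcal O(L^2)$, whenever $z$ is a signal in layer $t$ and $|\beta|\leq k^L-k^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{eqn:polar} to $k$ factors, padding with ones. For an average, take $z_1$ to be that average and all other factors to be $1$.

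For (b), write the monomial as a list of $k^t$ factors in the order $1,\dots,1,y_1,\dots,y_1,\dots,y_d,\dots,y_d$, and multiply them along the complete $k$-ary tree. At each level, at most $d$ blocks contain two different factors. Every other block gives one of $d+1$ pure powers. Thus at most $2d+1$ products are needed in each layer.

For (c), note that $k^L-k^t=(k-1)\sum_{s=t}^{L-1}k^s$. We can therefore split $y^\beta$ into $k-1$ monomials of degree at most $k^s$ for each $s=t,\dots,L-1$. Produce these monomials by (b), and multiply them into $z$ one layer at a time by (a).
\end{proof}

These operations always use new neurons, whose weights will never be perturbed. Since they rest on polynomial identities, the construction in (c) multiplies any polynomial put in place of $z$ by $y^\beta$, provided that $\sigma_k(t)$ is read as $t^k$.

Let $E$ be a set of positions in the hidden weight matrices of a skeleton. We call these positions \emph{adjustable}; their weights in the skeleton may be zero. For $\theta\in\RR^E$, let $F(\theta)$ be the polynomial computed when $\theta_e$ is added to the weight at each $e\in E$ and $\sigma_k(t)$ is replaced by $t^k$. Put
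$$v_e=\frac{\partial F}{\partial\theta_e}(0).$$
Studying sums of powers through such derivatives is Terracini's classical method, also used in \cite{fos,ktb}. The next lemma applies it at a zero of $F$, so that no doubling is needed.

\begin{lemma}\label{lem:linear}
Suppose that $F(0)=0$, that $F(\theta)\in\PP_n$ for all $\theta$, and that the output weights of the skeleton have $\ell^1$ norm at most $C_0^n$. Let $E_0\subseteq E$, and assume that
\begin{enumerate}
\item[(i)] every monomial in $\PP_n$ equals $\sum_{e\in E}\lambda_ev_e$ for some $\lambda$ with $\|\lambda\|_1\leq C_0^n$;
\item[(ii)] $\|\sum_{e\in E_0}\lambda_ev_e\|_1\geq C_0^{-n}\|\lambda\|_1$ for all $\lambda\in\RR^{E_0}$.
\end{enumerate}
If the skeleton has $s_0$ parameters outside $E_0$, then an architecture with the same neurons and at most $N+s_0$ parameters represents $\PP_n$ with a constant depending only on $C_0,d,k$.
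\end{lemma}

\begin{proof}
In this proof $C$ may also depend on $C_0$. For complex $\theta$ with $\|\theta\|_1\leq1$, the incoming weights of each neuron have $\ell^1$ norm at most $2k+1$. By induction, a neuron in layer $t$ has norm at most $(2k+1)^{k+\dots+k^t}$. Since $k^L<kn$, all preactivations and $F(\theta)$ have norm at most $C^n$. Cauchy's estimate then gives $\|v_e\|_1\leq C^n$.

Among the sets $E_1$ with $E_0\subseteq E_1\subseteq E$ and $|E_1|=N$, choose one that maximizes $|\det(v_e)_{e\in E_1}|$ in the monomial basis. By (i) and (ii), such sets exist and the maximum is positive. For $e\in E$, write $v_e=\sum_{f\in E_1}\mu_fv_f$. Cramer's rule and maximality give $|\mu_f|\leq1$ for $f\in E_1\setminus E_0$. Hence $\|\sum_{f\in E_0}\mu_fv_f\|_1\leq(N+1)C^n$, and (ii) yields $\|\mu\|_1\leq C^n$ with a larger $C$. Together with (i), this shows that
$$T:\RR^{E_1}\to\PP_n,\qquad T\theta=\sum_{e\in E_1}\theta_ev_e,$$
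has an inverse of norm at most $C^n$ with respect to the $\ell^1$ norms. Let $\Lambda=C^n\geq1$ bound this norm and all the norms in the first paragraph.

Restrict $\theta$ to $\RR^{E_1}$, and suppose $\|\theta\|_1\leq1/2$. Cauchy's estimates on the complex line through $\theta$ give
$$\|F(\theta)-T\theta\|_1\leq2\Lambda\|\theta\|_1^2.$$
They also show that each preactivation differs from its value at $\theta=0$ by at most $2\Lambda\|\theta\|_1$ in norm. Set $\varepsilon=(4\Lambda^23^n)^{-1}$. If $P\in\PP_n$ and $\|P\|_1\leq\varepsilon/(2\Lambda)$, the continuous map
$$\theta\mapsto T^{-1}\big(P-F(\theta)+T\theta\big)$$
sends the ball $\|\theta\|_1\leq\varepsilon$ into itself. Brouwer's theorem provides a fixed point, at which $F(\theta)=P$. Preactivations have degree at most $k^{L-1}<n$, so by \eqref{eqn:norms} they remain at least $1-2\Lambda3^n\varepsilon\geq1/2$ on $\BB^d$. The perturbed network therefore computes $P$ on $\BB^d$ with the true activation $\sigma_k$.

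For a general $P\neq0$, apply this to $\varepsilon P/(2\Lambda\|P\|_1)$ and rescale the output weights. By \eqref{eqn:norms}, they are then at most $C^n\|P\|_{L^\infty(\BB^d)}$. For $P=0$, set them to zero. Only the positions of the skeleton and those of $E_1$ are used, and there are at most $N+s_0$ of them because $E_0\subseteq E_1$.

Finally, all hidden parameters, including the biases of the first layer, are at most $B_0=2(2k+1)$. There are no other biases. Multiplying all hidden parameters by $B/B_0$ therefore multiplies the output by $(B/B_0)^{k+\dots+k^L}$. Compensating in the output weights gives \eqref{eqn:newM}.
\end{proof}

The following lemma is a simple way to obtain condition (i) for a cluster of monomials.

\begin{lemma}\label{lem:cluster}
Let $\nu=k^s$ with $k\nu\leq n$, and suppose that all monomials of degree at most $\nu$ have been made signals in layer $s$ by Lemma~\ref{lem:signals}. Let $|\beta|\leq n-\nu$. At cost $\mathcal O(L^2)$, one can add to the output a term, with its own adjustable positions, such that
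\begin{enumerate}
\item[(a)] the term vanishes at $\theta=0$ and lies in $\PP_n$ for all $\theta$;
\item[(b)] every $y^{\beta+\omega}$ with $|\omega|\leq\nu$ is a combination of its derivatives $v_e$, with coefficients of $\ell^1$ norm at most $4$.
\end{enumerate}
The new output weights have $\ell^1$ norm $\mathcal O(1)$. If $k\nu=n$, the cost is bounded in terms of $k$ alone.
\end{lemma}

\begin{proof}
Write $y^\beta=y^{\beta'}z_1\cdots z_{k-1}$, where $|\beta'|\leq n-k\nu$ and the $z_j$ are monomials of degree at most $\nu$. For each nonempty $I\subseteq\{1,\dots,k-1\}$, place two neurons $D_I,D_I'$ in layer $s+1$, both with preactivation $z_I=\sum_{j\in I}z_j$. Using Lemma~\ref{lem:signals}(c), add
$$\sum_I\big(y^{\beta'}D_I-y^{\beta'}D_I'\big)$$
to the output. Make the position from $h$ to $D_I$ adjustable for every entry $h$ of layer $s$ that occurs in one of the monomial signals.

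A neuron in layer $s+1$ has degree at most $k\nu$ for all $\theta$, which proves (a). The derivatives are $ky^{\beta'}z_I^{k-1}h$, so (b) follows from \eqref{eqn:polar} with $l=k-1$. If $k\nu=n$, then $s+1=L$ and $\beta'=0$, and Lemma~\ref{lem:signals}(c) is not needed.
\end{proof}

To reach the constant $2$ in \eqref{eqn:main}, we cannot afford several neurons for each monomial. We need a box of monomials to be spanned by exactly as many neurons as it has points, and these neurons must be fed by a much smaller layer.

\begin{lemma}\label{lem:box}
Let $m\geq2$, $q=k(m-1)$, $K=\{0,\dots,kq\}^d$ and $r=|K|$. There is a set $\Phi$ of $\mathcal O(m^{d/2})$ polynomials, each a nonempty sum of at most $k$ monomials with exponents in $[m]^d$, and there are polynomials $\ell_1,\dots,\ell_r$, each a nonempty sum of at most $k$ monomials with exponents in $\{0,\dots,q\}^d$, with the following properties.
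\begin{enumerate}
\item[(a)] Every $y^\alpha$ with $\alpha\in K$ is a combination of $\ell_1^k,\dots,\ell_r^k$ with coefficients in $[-2,2]$.
\item[(b)] For each $\rho$ there is a set $\Phi_\rho\subseteq\Phi$ of at most $k2^k$ elements, whose $k$-th powers are linearly independent, such that
$$\ell_\rho=\sum_{\phi\in\Phi_\rho}\lambda_{\rho,\phi}\,\phi^k,\qquad\sum_{\phi\in\Phi_\rho}|\lambda_{\rho,\phi}|\leq2k.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_0$ consist of the integers in $[0,q]$ that are smaller than $\lceil\sqrt q\rceil$ or divisible by it, and let $\Gamma=\Gamma_0\cup(q-\Gamma_0)$. Then $|\Gamma|=\mathcal O(\sqrt m)$. Division with remainder shows that $\Gamma+\Gamma$ contains $0,\dots,q$, and by symmetry it contains $q,\dots,2q$. Since $0,q\in\Gamma$, every integer in $[0,kq]$ is a sum of $k$ elements of $\Gamma$.

Thus each $y^\alpha$ with $\alpha\in K$ is a product of $k$ monomials with exponents in $\Gamma^d$. Consider the powers $\ell^k$, where $\ell$ is a nonempty sum of at most $k$ such monomials, repetitions allowed. They lie in the span of $\{y^\alpha:\alpha\in K\}$, and they span it by \eqref{eqn:polar}. Choose among them a basis $\ell_1^k,\dots,\ell_r^k$ with the largest absolute determinant. By Cramer's rule, every $\ell^k$ has coordinates in $[-1,1]$ in this basis, and (a) follows from \eqref{eqn:polar}.

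Next, factor each monomial with exponent in $\Gamma^d$ into $k$ monomials with exponents in $[m]^d$, and apply \eqref{eqn:polar}. Let $\Phi$ be the set of sums that occur, so that $|\Phi|\leq2^k|\Gamma|^d$. This gives an expansion as in (b), except for the linear independence. If the powers with nonzero coefficients satisfy a linear relation, move the coefficient vector along that relation, in a direction that does not increase its $\ell^1$ norm, until a coefficient vanishes. Repeating this step proves (b).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq1$ and $k\geq2$. There is a constant $C=C(d,k)$ such that, for every $n\geq2$, the space $\PP_n$ is represented with constant $C$ by a {\rm ReLU}$^k$ architecture of depth $\lceil\log_kn\rceil$ with at most
$$2\sqrt N+C\sqrt N\,n^{-1/6}\log^2n$$
neurons and at most
$$N+2\sqrt N+C\sqrt N\,n^{-1/6}\log^2n$$
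parameters. In particular, taking $B=C\geq1$ in \eqref{eqn:newM}, the hidden parameters are bounded by $C$ and the output parameters by $\|P\|_{L^\infty(\BB^d)}$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Indeed, for bounded $n$ one can make every monomial a signal in layer $L$, combine these signals in the output, and rescale as at the end of the proof of Lemma~\ref{lem:linear}.

\smallskip
\noindent\emph{Step 1: Choice of scales.}
Put $R=\sqrt N\,n^{-1/6}$, and call a cost \emph{negligible} if it is $\mathcal O(RL^2)$. Let $m=\lceil n^{1/3}\rceil$ and $p=k^2m$, and take $K,r,\Phi,\ell_\rho$ from Lemma~\ref{lem:box}. Note that $K=\{0,\dots,p-k^2\}^d\subseteq[p]^d$.

Let $a$ be the least multiple of $(k-1)p$ with $a\geq N^{1/(2d)}$, and put
$$g=\frac ap,\qquad u=\frac a{k-1}.$$
Both are integers, and $k$ divides $u$. Let $J$ be the least integer with $J\geq n^{1/6}$ and $J\equiv1\pmod k$. Let $i$ be the least integer with $k^{i-2}\geq daJ$, and put $w=k^{i+2}$. Then $a\asymp n^{1/2}$ and $w\asymp n^{2/3}$, so $i+2\leq L$ for large $n$. Since $N\asymp n^d$, we have
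\begin{equation}\label{eqn:small}
\begin{gathered}
0\leq a^d-\sqrt N\lesssim\sqrt N\,mn^{-1/2}\lesssim R,\qquad r+J^d+\sqrt NJ^{-d}\lesssim R,\\
g^d|\Phi|\lesssim\sqrt N\,m^{-d/2}\lesssim R,\qquad a^d-g^dr\lesssim\sqrt N/m\lesssim R.
\end{gathered}
\end{equation}

\smallskip
\noindent\emph{Step 2: The first wide layer.}
For $\gamma\in[g]^d$ and $\phi\in\Phi$, place the neuron $(y^{m\gamma}\phi)^k$ in layer $i-1$. Its preactivation is a sum of at most $k$ monomials of degree at most $da\leq k^{i-2}$, which Lemma~\ref{lem:signals}(b) supplies. In layer $i$, place the neurons
\begin{equation}\label{eqn:X}
X_{\gamma,\rho}=\Big(\sum_{\phi\in\Phi_\rho}\lambda_{\rho,\phi}\,(y^{m\gamma}\phi)^k\Big)^k=y^{p\gamma}\ell_\rho^k,\qquad\gamma\in[g]^d,\quad1\leq\rho\leq r.
\end{equation}
There are $g^dr\leq a^d$ of them, and their preactivations $y^{km\gamma}\ell_\rho$ are at least $1$ on $\BB^d$.

The boxes $p\gamma+K$ are disjoint subsets of $[a]^d$. For each of the remaining $a^d-g^dr$ exponents in $[a]^d$, make the corresponding monomial a signal in layer $i$. Also place in layer $i$ the single neurons
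$$Q_j=(y^{uj/k})^k=y^{uj},\qquad j\in[J]^d.$$
Let $\mathcal H$ consist of the $X_{\gamma,\rho}$, the $Q_j$, and the neurons of layer $i$ in these monomial signals. By Lemma~\ref{lem:box}(a), every $y^\alpha$ with $\alpha\in[a]^d$ is a combination of elements of $\mathcal H$, with coefficients of $\ell^1$ norm at most $2r$.

We also need the auxiliary signals
$$V_\rho=\ell_\rho^k\cdot g^{-d}\sum_{\gamma\in[g]^d}y^{p\gamma}\quad\text{in layer }i,\qquad H=J^{-d}\sum_{j\in[J]^d}y^{kuj}\quad\text{in layer }i+1.$$
To obtain the $V_\rho$, form the average once in layer $i-1$, place separate neurons $\ell_\rho^k$ in that layer, and multiply. The monomials in $H$ have degree at most $kdaJ\leq k^i$, so $H$ is provided by Lemma~\ref{lem:signals}(a) and (b). By \eqref{eqn:small}, everything in this step has negligible cost, except for the incoming weights of the $X_{\gamma,\rho}$.

\smallskip
\noindent\emph{Step 3: The second wide layer.}
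Let
$$\mathcal I=\{\kappa\in\NN^d:\ aJ|\kappa|\leq n-w\},\qquad\mathcal T=\{J\kappa+j:\ \kappa\in\mathcal I,\ j\in[J]^d\}.$$
We call $a\tau+[a]^d$ the \emph{tile} of $\tau\in\mathcal T$. The tiles are disjoint, and they cover all exponents with $|\alpha|\leq n-w$. They lie in $\{|\alpha|\leq n\}$ because $daJ\leq w$. Hence
\begin{equation}\label{eqn:tiles}
(1-o(1))\sqrt N\leq|\mathcal T|\leq N/a^d\leq\sqrt N,\qquad|\mathcal I|=J^{-d}|\mathcal T|\lesssim R.
\end{equation}
In particular, we can choose distinct elements $\tau_1,\dots,\tau_r\in\mathcal T$.

For each $\tau=J\kappa+j\in\mathcal T$, place in layer $i+1$ a neuron $Y_\tau$ with preactivation $Q_j$. If $\tau=\tau_\rho$ for some $\rho$, use instead the preactivation
\begin{equation}\label{eqn:special}
Q_j+g^{-d}\sum_{\gamma\in[g]^d}X_{\gamma,\rho}-V_\rho.
\end{equation}
By \eqref{eqn:X}, this is again the function $Q_j$. For each $\kappa\in\mathcal I$, place in layer $i+2$ a neuron $Z_\kappa$ with preactivation
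$$1+J^{-d}\sum_{j\in[J]^d}Y_{J\kappa+j}-H,$$
which equals $1$. The incoming weights of all these neurons have $\ell^1$ norm at most $4\leq2k$. By Lemma~\ref{lem:signals}(b) and (c), we can add
\begin{equation}\label{eqn:bulk}
\sum_{\kappa\in\mathcal I}\big(y^{aJ\kappa}Z_\kappa-y^{aJ\kappa}\big)
\end{equation}
to the output at negligible cost.

Declare adjustable all positions from $\mathcal H$ to the neurons $Y_\tau$, and all the weights $\lambda_{\rho,\phi}$ in \eqref{eqn:X}, separately for each $\gamma$. The term \eqref{eqn:bulk} vanishes at $\theta=0$. It lies in $\PP_n$ for all $\theta$, because a neuron in layer $i+2$ has degree at most $w$. Since $y^{aJ\kappa}Q_j^{k-1}=y^{a\tau}$, the derivative for the position from $h\in\mathcal H$ to $Y_\tau$ is
\begin{equation}\label{eqn:derY}
k^2J^{-d}\,y^{a\tau}h.
\end{equation}
The only outgoing weight of $X_{\gamma,\rho}$ in the skeleton is the one in \eqref{eqn:special}. The derivatives for its incoming weights are therefore
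\begin{equation}\label{eqn:derX}
k^3(Jg)^{-d}\,y^{a\tau_\rho+p\gamma}\,\ell_\rho^{k-1}\phi^k,\qquad\phi\in\Phi_\rho.
\end{equation}
By Step 2 and \eqref{eqn:derY}, condition (i) of Lemma~\ref{lem:linear} holds for all monomials of degree at most $n-w$, with $\|\lambda\|_1\leq2rJ^d$.

\smallskip
\noindent\emph{Step 4: The monomials of highest degree.}
Choose $\nu=k^s$ with $\nu^d\asymp R$. For large $n$ we have $d\leq\nu\leq w$ and $k\nu\leq n$. Make all monomials of degree at most $\nu$ signals in layer $s$, at negligible cost.

Given $\alpha$ with $n-w<|\alpha|\leq n$, round its coordinates down to multiples of $\lfloor\nu/d\rfloor$, and call the result $\alpha'$. If $|\alpha'|\leq n-\nu$, put $\beta=\alpha'$. Otherwise obtain $\beta\in\NN^d$ by lowering the coordinates of $\alpha'$, in a fixed order, until their sum is $n-\nu$. In both cases $\alpha=\beta+\omega$ with $\omega\in\NN^d$, $|\omega|\leq\nu$ and $|\beta|\leq n-\nu$.

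The exponent $\beta$ depends only on $\alpha'$, and $n-w-\nu<|\alpha'|\leq n$. Hence the number of different $\beta$ is
$$\mathcal O\big((n/\nu)^{d-1}w/\nu\big)=\mathcal O\big(n^{d-1/3}/R\big)=\mathcal O(R).$$
Apply Lemma~\ref{lem:cluster} to each of them. The total cost is negligible, and the skeleton is now complete. We have $F(0)=0$ and $F(\theta)\in\PP_n$, the output weights have $\ell^1$ norm $\mathcal O(R)$, and condition (i) holds for every monomial in $\PP_n$.

\smallskip
\noindent\emph{Step 5: The set $E_0$.}
For $\tau=J\kappa+j$, formula \eqref{eqn:derY} shows that the derivative for the weight from $Q_j$ to $Y_\tau$ is a multiple of the monomial with exponent
\begin{equation}\label{eqn:exponent}
a\tau+uj=u\big((k-1)J\kappa+kj\big).
\end{equation}
These exponents are distinct. Indeed, $k$ is invertible modulo $J$, so the vector $(k-1)J\kappa+kj$ determines $j$, and then $\kappa$. A tile contains only $(k-1)^d$ points of $u\NN^d$. Thus at most $(k-1)^dr$ of the exponents \eqref{eqn:exponent} fall in the tiles of $\tau_1,\dots,\tau_r$. Call the corresponding $\tau$ exceptional.

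Let $E_0$ consist of all incoming weights of all $X_{\gamma,\rho}$, together with the weight from $Q_j$ to $Y_{J\kappa+j}$ whenever $J\kappa+j$ is not exceptional. Group their derivatives into blocks: one block \eqref{eqn:derX} for each pair $(\gamma,\rho)$, and one singleton for each nonexceptional $\tau$. The block \eqref{eqn:derX} involves only exponents in $a\tau_\rho+p\gamma+K$. These sets are disjoint and lie in the tiles of $\tau_1,\dots,\tau_r$. Consequently, no monomial occurs in two different blocks.

By Lemma~\ref{lem:box}(b), the polynomials $\ell_\rho^{k-1}\phi^k$, $\phi\in\Phi_\rho$, are linearly independent. There are at most $k2^k$ of them, and each has integer coefficients and norm at most $k^{2k-1}$. After its zero rows are deleted, their coefficient matrix therefore belongs to a finite set of injective matrices that depends only on $k$. Adding the resulting lower bounds over the blocks gives
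$$\Big\|\sum_{e\in E_0}\lambda_ev_e\Big\|_1\gtrsim(Jg)^{-d}\|\lambda\|_1,$$
which implies condition (ii).

\smallskip
\noindent\emph{Step 6: Counting.}
Apart from parts of negligible cost, the parameters of the skeleton outside $E_0$ are the single outgoing weight of each $X_{\gamma,\rho}$ and the single outgoing weight of each $Y_\tau$. Here the negligible parts include the $\mathcal O(r)$ exceptional weights and the $\mathcal O(r+|\mathcal I|)$ weights through which $V_\rho$, $H$ and $1$ enter in Step 3. By \eqref{eqn:small} and \eqref{eqn:tiles},
$$s_0\leq a^d+|\mathcal T|+\mathcal O(RL^2)\leq2\sqrt N+\mathcal O(RL^2).$$
The number of neurons obeys the same bound. Lemma~\ref{lem:linear} now completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
In \cite{hmx} the hidden layers are fixed, and only the output weights depend on $P$. Any such representation needs $N$ nonzero neurons in its last layer, and hence at least $2N$ parameters. The leading constant $1$ thus requires hidden parameters that depend on $P$.

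The second constant relies on the terms in \eqref{eqn:special} that add up to zero. Without them the derivatives \eqref{eqn:derX} would vanish, and the incoming weights of the first wide layer would have to be counted in addition to the $N$ perturbed weights.
\end{remark}

The error term in Theorem~\ref{thm:main} has a constant that depends on $d$. In high dimensions, a simpler skeleton already gives the leading term.

\begin{theorem}\label{thm:dimension}
Let $d,L\geq1$, $k\geq2$ and $n=k^L$. Then $\PP_n$ is represented, with a constant $C(d,k)$, by a {\rm ReLU}$^k$ architecture of depth $L$ with at most
$$N+C_k\binom{n-n/k+d}{d}\leq\Big(1+\frac{kC_k}{k+d}\Big)N$$
parameters, where $C_k$ depends only on $k$.
\end{theorem}

\begin{proof}
Let $\nu=n/k$. For $t=1,\dots,L-1$ in turn, use Lemma~\ref{lem:signals}(a) to make every monomial of degree at most $k^t$ a signal in layer $t$. The number $\binom{k^t+d}{d}$ of these monomials grows by a factor of at least $3/2$ from one layer to the next. The total cost is therefore at most $\binom{\nu+d}{d}$ times a constant depending only on $k$.

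Apply Lemma~\ref{lem:cluster} to every $\beta$ with $|\beta|\leq n-\nu$, and then apply Lemma~\ref{lem:linear} with $E_0=\emptyset$. Since $\nu\leq n-\nu$, this gives the first bound. The second follows from
$$\frac1N\binom{n-\nu+d}{d}=\prod_{j=1}^d\Big(1-\frac{\nu}{k\nu+j}\Big)\leq\prod_{j=1}^d\Big(1-\frac1{k+j}\Big)=\frac k{k+d}.$$
\end{proof}

For $d\geq2$, Theorem~\ref{thm:main} transfers any polynomial approximation estimate to networks with the same number of parameters, at the price of a bounded shift in the degree.

\begin{corollary}\label{cor:approx}
Let $d\geq2$, let $S$ be sufficiently large, and put $n=\lfloor(d!\,S)^{1/d}\rfloor-d-2$. There is an architecture of depth $\lceil\log_kn\rceil$ with at most $S$ parameters whose set of networks $\Sigma$ has the following properties for $1\leq p\leq\infty$ and $f\in L^p(\BB^d)$.
\begin{enumerate}
\item[(a)] $\displaystyle\inf_{g\in\Sigma}\|f-g\|_{L^p(\BB^d)}\leq\inf_{P\in\PP_n}\|f-P\|_{L^p(\BB^d)}$.
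\item[(b)] If $\inf_{P\in\PP_l}\|f-P\|_{L^p(\BB^d)}\leq A\rho^l$ for all $l$, with $0<\rho<1$, then
$$\inf_{g\in\Sigma}\|f-g\|_{L^p(\BB^d)}\leq A\rho^{-d-3}\,\rho^{(d!\,S)^{1/d}}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\dim\PP_{n+2}\leq(n+d+2)^d/d!\leq S$. For $d=2$, the difference $\dim\PP_{n+2}-N$ exceeds $2n$, while $2\sqrt N\sim\sqrt2\,n$. For $d\geq3$, this difference has order $n^{d-1}$, which dominates $\sqrt N$. In both cases the architecture of Theorem~\ref{thm:main} has at most $S$ parameters when $S$ is large. This proves (a), and (b) follows from (a).
\end{proof}

The hypothesis of (b) is the classical estimate for analytic functions. In this setting a constant factor in the size of the network changes the exponent of the error, so the leading constant in Theorem~\ref{thm:main} matters. We do not claim that the resulting approximation rates are optimal among all networks. For functions of finite smoothness, much deeper networks are known to outperform polynomials \cite{yz}.

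\section{Optimality of the Depth, Neurons and Parameters}\label{sec:lower}
In this section, we show that the three counts in Theorem~\ref{thm:main} are sharp, even if the architecture may depend on the polynomial and the parameters are unbounded. The use of the scaling symmetry follows the dimension bound in \cite[Theorem 14]{ktb}.

\begin{theorem}\label{thm:lower}
Let $d\geq1$ and $k,n\geq2$. For Lebesgue almost every $P\in\PP_n$, each {\rm ReLU}$^k$ network that equals $P$ on $\BB^d$ has depth at least $\lceil\log_kn\rceil$, at least $2\sqrt N-d-1$ neurons, and at least $N+2\sqrt N-d-1$ nonzero parameters.
\end{theorem}

\begin{proof}
Suppose that a network equals $P$ on $\BB^d$. Going through its neurons one at a time, we find an open ball in $\BB^d$ on which each preactivation is either positive throughout or nonpositive throughout. Delete the neurons of the second kind together with their parameters, and replace $\sigma_k(t)$ by $t^k$ in the others. The reduced network computes a polynomial that agrees with $P$ on an open set, so it computes $P$. Almost every $P$ has degree $n$, which gives the bound on the depth.

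Let the reduced network have $U$ neurons and $s$ nonzero parameters. Each neuron has a nonzero incoming weight or bias $\mu$, because its preactivation is positive. Divide its incoming weights and its bias by $\mu$, and multiply its outgoing weights by $\mu^k$. Doing this layer by layer preserves the output and sets $U$ parameters equal to $1$.

Thus $P$ lies in the image of a polynomial map on $\RR^{s-U}$, which is determined by the reduced architecture and the normalized positions. Compose this map with the projection onto $\PP_n$ that discards the terms of degree greater than $n$. If $s-U<N$, the image has measure zero in $\PP_n$. There are only countably many such maps. Hence, for $P$ outside a null set, every network that represents $P$ satisfies
\begin{equation}\label{eqn:count}
s\geq N+U.
\end{equation}

At most $U$ of the $s$ parameters are biases, so at least $N$ are weights. The weights are the edges of a simple graph whose $U+d+1$ vertices are the neurons, the inputs and the output. Each edge joins consecutive layers, so the graph is bipartite. It follows that
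$$N\leq\frac{(U+d+1)^2}{4},\qquad\text{that is,}\qquad U\geq2\sqrt N-d-1.$$
Substituting this into \eqref{eqn:count} completes the proof.
\end{proof}

Combining the upper and lower bounds gives the asymptotics announced in the introduction.

\begin{corollary}
Let $S_k(n,d)$ and $U_k(n,d)$ be the least number of parameters and the least number of neurons, respectively, of a {\rm ReLU}$^k$ architecture that represents $\PP_n$.
\begin{enumerate}
\item[(a)] For fixed $d$ and $k$,
$$S_k(n,d)=N+2\sqrt N+\mathcal O\big(\sqrt N\,n^{-1/6}\log^2n\big),\qquad U_k(n,d)=2\sqrt N+\mathcal O\big(\sqrt N\,n^{-1/6}\log^2n\big).$$
\item[(b)] For fixed $k$, we have $S_k(k^L,d)\big/\binom{k^L+d}{d}\to1$ as $d+L\to\infty$.
\end{enumerate}
Both statements remain true if the depth is required to be $\lceil\log_kn\rceil$, with $n=k^L$ in (b).
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:main} and~\ref{thm:lower}. For (b), note that $N\geq\binom{d+2}{2}$ implies $2\sqrt N\geq d+1$, so the ratio is at least $1$ by Theorem~\ref{thm:lower}. Given $\eta>0$, Theorem~\ref{thm:dimension} makes the ratio at most $1+\eta$ for all $L$ once $d$ is large enough. For each of the finitely many remaining values of $d$, Theorem~\ref{thm:main} does the same once $L$ is large enough.
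\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have shown that, in fixed dimension, the exact representation of $\PP_n$ by a deep ReLU$^k$ network costs $N+(2+o(1))\sqrt N$ parameters. The first term is the dimension of $\PP_n$, and the second is one parameter for each of the $(2+o(1))\sqrt N$ neurons that are needed. Both are attained at the least possible depth and with bounded parameters, and neither extra depth nor a different power $k$ lowers them.

Our representation holds on the ball, where the preactivations stay positive, and it is not asserted on all of $\RR^d$. It relies on cancellation, so the bounds on the parameters do not by themselves imply numerical stability. The true size of the remainder in \eqref{eqn:main}, and the second term when $d$ grows with $n$, are not determined here.

\begin{thebibliography}{99}
\bibitem{arora} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{International Conference on Learning Representations}, 2018.
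\bibitem{bt} G.~Blekherman and Z.~Teitler. On maximum, typical and generic ranks. \emph{Math. Ann.}, 362:1021--1031, 2015.
\bibitem{dr} K.~Dao and J.~I. Rodriguez. Minimal filling architectures for polynomial neural networks. arXiv:2605.09609, 2026.
\bibitem{dhp} R.~DeVore, B.~Hanin, and G.~Petrova. Neural network approximation. \emph{Acta Numer.}, 30:327--444, 2021.
\bibitem{eyu} W.~E and B.~Yu. The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Commun. Math. Stat.}, 6:1--12, 2018.
\bibitem{frwy} B.~Finkel, J.~I. Rodriguez, C.~Wu, and T.~Yahl. Activation degree thresholds and expressiveness of polynomial neural networks. arXiv:2408.04569, 2024.
\bibitem{fos} R.~Fr\"oberg, G.~Ottaviani, and B.~Shapiro. On the Waring problem for polynomial rings. \emph{Proc. Natl. Acad. Sci. USA}, 109:5600--5602, 2012.
\bibitem{hmx} J.~He, T.~Mao, and J.~Xu. Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation. arXiv:2312.16483, 2023.
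\bibitem{huxu} J.~Hu and S.~Xu. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557, 2026.
\bibitem{ktb} J.~Kileel, M.~Trager, and J.~Bruna. On the expressive power of deep polynomial neural networks. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.12207.
\bibitem{kratsios} A.~Kratsios, S.~Brugiapaglia, B.~J. Kim, G.~Cousins, and H.~S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.
\bibitem{lecun} Y.~LeCun, Y.~Bengio, and G.~Hinton. Deep learning. \emph{Nature}, 521:436--444, 2015.
\bibitem{lty1} B.~Li, S.~Tang, and H.~Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. arXiv:1903.05858, 2019.
\bibitem{lty2} B.~Li, S.~Tang, and H.~Yu. PowerNet: efficient representations of polynomials and smooth functions by deep neural networks with rectified power units. arXiv:1909.05136, 2019.
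\bibitem{lovett} S.~Lovett. Computing polynomials with few multiplications. \emph{Theory Comput.}, 7:185--188, 2011.
\bibitem{mm} A.~Massarenti and M.~Mella. The Alexander--Hirschowitz theorem for neurovarieties. arXiv:2511.19703, 2025.
\bibitem{mhaskar} H.~N. Mhaskar. Approximation properties of a multilayered feedforward artificial neural network. \emph{Adv. Comput. Math.}, 1:61--80, 1993.
\bibitem{osz} J.~A.~A. Opschoor, C.~Schwab, and J.~Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.}, 55:537--582, 2022.
\bibitem{pan} V.~Ya. Pan. Methods of computing values of polynomials. \emph{Russian Math. Surveys}, 21:105--136, 1966.
\bibitem{ps} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 2:60--66, 1973.
\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
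\bibitem{yz} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems}, 2020.
\end{thebibliography}

\end{document}
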